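# A HYBRID POPOV ALGORITHM WITH SPARSE MEMORY FOR NONMONOTONE EQUILIBRIUM PROBLEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We introduce a hybrid Popov algorithm for equilibrium problems in 2-uniformly convex, uniformly smooth Banach spaces. The bifunction is assumed to vanish on the diagonal, to be convex and subdifferentiable in its second argument, and to satisfy the Lipschitz-type condition. If a Minty solution exists, the iterates converge strongly to a solution for step sizes in an explicit range. No monotonicity is required, and no weak continuity of the bifunction or of the duality mapping. An iteration consists of one proximal program on the feasible set and one projection onto three half-spaces, and the number of stored half-spaces may tend to infinity arbitrarily slowly. For storage schedules fixed in advance, we show that the algorithm can diverge in the plane if this number stays bounded.

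**Keywords.** Popov algorithm; Nonmonotone equilibrium problem; Minty solution; Strong convergence; 2-uniformly convex Banach space.

**Mathematics Subject Classification.** 47J25, 65K15, 90C33.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Banach space $E$, and let $f:C\times E\to\mathbb R$. We consider the Equilibrium Problem (EP) of Blum and Oettli [1]:
$$\text{find } x^*\in C \text{ such that } f(x^*,y)\ge0,\quad\forall y\in C.\tag{1.1}$$
Its solution set is denoted by $EP(f,C)$. The set of its Minty solutions is
$$M(f,C)=\{u\in C: f(y,u)\le 0,\ \forall y\in C\}.$$

The method of Popov [2] needs one new evaluation of the data per iteration. Malitsky and Semenov [3] replaced one of its projections by a projection onto a half-space, and Hieu [4] adapted this idea to EP (1.1) in Hilbert spaces. In a 2-uniformly convex and uniformly smooth space, Ogbuisi [5] studied the iteration
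$$\begin{cases}y_n=\arg\min_{y\in C}\{\lambda f(y_{n-1},y)+\frac12\phi(y,x_n)\},\\ x_{n+1}=\arg\min_{y\in T_n}\{\lambda f(y_n,y)+\frac12\phi(y,x_n)\},\end{cases}\tag{1.2}$$
where $\phi$ is the Lyapunov functional and $T_n$ is a half-space. Theorem 4.2 of [5] asserts weak convergence to a solution when $f$ is pseudomonotone, of Lipschitz type with constants $L_1,L_2$, sequentially weakly upper semicontinuous in its first argument, and convex and subdifferentiable in its second. It also requires $EP(f,C)\neq\emptyset$ and $\lambda<c/(4L_1+2L_2)$, where $c$ is the convexity constant of $E$. Through [5, Lemma 2.5], the proof further uses weak sequential continuity of the duality mapping $J$. This fails in $\ell_p$ for $1<p<2$, where $J(e_1+e_n)\rightharpoonup2^{2/p-1}e_1$.

Two lines of work have strengthened results of this kind. The first obtains strong convergence under monotonicity or pseudomonotonicity; see [6] for a recent Banach space result. Its usual tools include the hybrid projection step of Haugazeau [7]; see also [8, 9]. Closest to our method are the hybrid Popov methods in Hilbert spaces of Malitsky and Semenov [10], for monotone variational inequalities, and of Hieu [11], for equilibrium problems. The second line assumes only that a Minty solution exists. It includes the linesearch methods of Ye and He [12], Strodiot, Vuong and Nguyen [13], Dinh and Kim [14] and Ye [15], in Euclidean or Hilbert spaces. Like the shrinking projection method [16], these methods retain all earlier cuts, so their storage grows linearly. Liu and Yang [17] avoid this, but assume quasimonotonicity, a weak continuity property and a finiteness condition on the zeros of the operator.

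Our aim is to obtain strong convergence without monotonicity and with almost no storage. We keep the first program of (1.2). We replace the second by a hybrid projection, in which one old half-space is recalled at a time. Under the Lipschitz-type and convexity assumptions, Theorem 4.4 improves [5, Theorem 4.2] as follows.

- Pseudomonotonicity and solvability are replaced by $M(f,C)\ne\emptyset$.
- Both weak continuity assumptions are removed.
- The convergence is strong.
- The step size may be any $\lambda<c/(L_1+L_2)$, a bound more than twice as large.

For $L$-Lipschitz variational inequalities in Hilbert spaces, this range is $\lambda<1/L$. The bound in [10] is $1/(2L)$, which is also the sharp bound for the unanchored reflection methods in [18].

The main new point is that any infinite family of old half-spaces, however sparse, suffices. Theorem 4.6 shows that, for schedules fixed in advance, a finite family does not. In Section 5, the same device removes the linear storage for continuous variational inequalities with a Minty solution. Our results concern the modified method, not the iteration (1.2) itself.

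## 2. Preliminaries

From now on, $E$ is 2-uniformly convex and uniformly smooth. Then $E$ is reflexive, and the normalized duality mapping $J:E\to E^*$ is a norm-to-norm continuous bijection with $\|Jx\|=\|x\|$. The Lyapunov functional [19] is
$$\phi(x,y)=\|x\|^2-2\langle Jy,x\rangle+\|y\|^2 .$$
It satisfies $\phi(x,y)\le(\|x\|+\|y\|)^2$ and
$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle Jy-Jx,z-y\rangle.\tag{2.1}$$

**Lemma 2.1.** [20] *There is $c>0$ such that $\phi(x,y)\ge c\|x-y\|^2$ for all $x,y\in E$.*

We fix such a $c$, taking $c=1$ in a Hilbert space. Adding the inequalities for $(x,y)$ and $(y,x)$ gives
$$\langle Jx-Jy,x-y\rangle\ge c\|x-y\|^2.\tag{2.2}$$

**Lemma 2.2.** [9, 19] *Let $K\subset E$ be nonempty, closed and convex, and let $x\in E$. Then $\phi(\cdot,x)$ has a unique minimizer $\Pi_Kx$ on $K$. A point $y\in K$ equals $\Pi_Kx$ if and only if $\langle Jx-Jy,u-y\rangle\le0$ for all $u\in K$.*

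Adding two such inequalities and using (2.2), we obtain
$$\|\Pi_KJ^{-1}\xi-\Pi_KJ^{-1}\zeta\|\le c^{-1}\|\xi-\zeta\|,\quad\forall\xi,\zeta\in E^*.\tag{2.3}$$

**Lemma 2.3.** *Let $g:E\to\mathbb R$ be convex and subdifferentiable at every point, and let $x\in E$. Then $g$ is continuous, $g+\frac12\phi(\cdot,x)$ has a unique minimizer $y$ on $C$, and*
$$\langle Jx-Jy,u-y\rangle\le g(u)-g(y),\quad\forall u\in C.$$

*Proof.* The function $g$ is a finite supremum-valued envelope of its continuous affine minorants. So it is lower semicontinuous, and hence continuous because $E$ is complete. The objective is coercive and strictly convex, so $y$ exists and is unique. Compare its values at $y$ and $y+t(u-y)$, use the convexity of $g$, divide by $t$ and let $t\downarrow0$. □

**Lemma 2.4.** (Kirszbraun [21]) *A Lipschitz map from a subset of the Euclidean plane into the plane extends to the whole plane with the same Lipschitz constant.*

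## 3. Proposed Method

Recall that $f$ is pseudomonotone on $C$ if $f(x,y)\ge0$ implies $f(y,x)\le0$ for $x,y\in C$. In that case $EP(f,C)\subset M(f,C)$.

A *schedule* is a sequence of sets $I_n\subset\{0,\dots,n\}$, $n\ge0$. It lists the old half-spaces used at step $n$. An index $k$ is *recurrent* if there is an integer $g_k\geq 1$ such that every block of $g_k$ consecutive, sufficiently large integers contains some $n$ with $k\in I_n$. This kind of recurrence goes back to the admissible controls of Browder [22].

**Condition A:**

(A1) $f(x,x)=0$ for all $x\in C$;

(A2) there are $L_1,L_2>0$ such that, for all $x,y\in C$ and $z\in E$,
$$f(x,z)\le f(x,y)+f(y,z)+L_1\|x-y\|^2+L_2\|y-z\|^2;$$

(A3) $f(x,\cdot)$ is convex and subdifferentiable on $E$ for each $x\in C$;

(A4) $0<\lambda<c/(L_1+L_2)$;

(A5) the schedule has infinitely many recurrent indices.

Conditions (A1)-(A4) follow from the hypotheses of [5, Theorem 4.2]. Condition (A5) is a choice made by the user. By (A3), the set $M(f,C)$ is closed and convex.

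**Algorithm 3.1.** *Initialization:* Choose $x_0\in E$, $y_{-1}\in C$, $\lambda>0$ and a schedule $\{I_n\}$.

*Iterative step for $n\ge0$.*

**Step 1.** Compute
$$y_n=\arg\min_{y\in C}\Big\{\lambda f(y_{n-1},y)+\frac12\phi(y,x_n)\Big\}.$$

**Step 2.** Form the sets
$$H_n=\{z\in E:\langle Jx_n-Jy_n,z-y_n\rangle+\lambda f(y_{n-1},y_n)\le0\},$$
$$Q_n=\{z\in E:\langle Jx_0-Jx_n,z-x_n\rangle\le0\},\qquad \Omega_n=H_n\cap Q_n\cap\bigcap_{k\in I_n}Q_k .$$

**Step 3.** If $\Omega_n=\emptyset$, stop. Otherwise put $x_{n+1}=\Pi_{\Omega_n}x_0$ and continue with $n+1$.

**Example 3.2.** Fix any integers $1\le k_0<k_1<\cdots$, and put $I_0=\emptyset$. For $n\ge1$, let $2^j$ be the largest power of $2$ dividing $n$. Put $I_n=\{k_j\}$ if $k_j\le n$, and $I_n=\emptyset$ otherwise.

Each $k_j$ is recurrent with gap $2^{j+1}$, so (A5) holds. Step 3 involves at most three half-spaces, and only the sets $Q_{k_j}$ have to be stored. For $k_j=2^j$, there are $\lfloor\log_2n\rfloor+1$ of them at step $n$. Sparser sequences $\{k_j\}$ make this number grow as slowly as desired.

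## 4. Main results

We begin with a lemma that does not depend on how the sets $H_n$ are produced.

**Lemma 4.1.** *Let $x_0\in E$, $M\subset E$, and let $\{x_n\}$ be generated by Steps 2 and 3, with arbitrary closed convex sets $H_n\supset M$. Put $\alpha_n=\phi(x_n,x_0)$.*

i. *If $M\ne\emptyset$, the process never stops, and $\alpha_n\le\phi(u,x_0)$ for all $u\in M$.*

ii. *Whenever $x_{n+1}$ is defined, $\phi(x_{n+1},x_n)\le\alpha_{n+1}-\alpha_n$.*

iii. *If (A5) holds and the process never stops, then either $\|x_n\|\to\infty$ or $\{x_n\}$ converges strongly.*

*Proof.* i. We have $Q_0=E$. If $M\subset Q_k$ for all $k\le n$, then $M\subset\Omega_n$. Thus $x_{n+1}$ is defined, and $\alpha_{n+1}\le\phi(u,x_0)$ for $u\in M$. Lemma 2.2 gives $\Omega_n\subset Q_{n+1}$, which completes the induction.

ii. By (2.1),
$$\phi(z,x_k)\le\phi(z,x_0)-\alpha_k,\quad\forall z\in Q_k.\tag{4.1}$$
Take $k=n$ and $z=x_{n+1}$.

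iii. By ii, $\{\alpha_n\}$ is nondecreasing. If it is unbounded, then $\|x_n\|\to\infty$. Otherwise $\alpha_n\uparrow\alpha<\infty$, and $\|x_{n+1}-x_n\|\to0$ by ii and Lemma 2.1.

Let $k$ be recurrent. Whenever $k\in I_n$, we have $x_{n+1}\in Q_k$, so (4.1) gives
$$c\|x_{n+1}-x_k\|^2\le\alpha-\alpha_k .$$
Every large integer is within $g_k$ of such an $n+1$, and the increments of $\{x_n\}$ tend to zero. Hence
$$\limsup_{n\to\infty}\|x_n-x_k\|\le\sqrt{(\alpha-\alpha_k)/c}.$$
By (A5), $k$ can be arbitrarily large. Therefore $\{x_n\}$ is a Cauchy sequence. □

For Algorithm 3.1, we write $\gamma=c-\lambda(L_1+L_2)$ and
$$b_n=\|x_n-y_n\|,\quad d_n=\|y_n-y_{n-1}\|,\quad r_n=\|Jx_n-Jy_n\|,\quad\varepsilon_n=\|Jx_{n+1}-Jx_n\|.$$

**Lemma 4.2.** *Assume (A1)-(A4). The following hold whenever the iterates involved are defined.*

i. *$M(f,C)\subset H_n$, and for all $u\in C$,*
$$\langle Jx_n-Jy_n,u-y_n\rangle\le\lambda\big[f(y_n,u)+L_1d_n^2+L_2\|u-y_n\|^2\big].\tag{4.2}$$

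ii. $(\lambda L_1+\gamma/2)\,d_{n+1}^2\le\lambda L_1d_n^2+\varepsilon_n^2/(2\gamma)$.

iii. $c\,b_{n+1}^2\le r_{n+1}\|x_{n+2}-x_{n+1}\|+r_nd_{n+1}+\lambda L_1d_n^2+\lambda L_2d_{n+1}^2$.

*Proof.* i. Lemma 2.3 gives
$$\langle Jx_n-Jy_n,u-y_n\rangle\le\lambda\big[f(y_{n-1},u)-f(y_{n-1},y_n)\big],\quad\forall u\in C.\tag{4.3}$$
If $u\in M(f,C)$, then $f(y_{n-1},u)\le0$, so $u\in H_n$. Applying (A2) to $(y_{n-1},y_n,u)$ in (4.3) yields (4.2).

ii. Taking $u=y_{n+1}$ in (4.2), we get
$$\langle Jx_n-Jy_n,y_{n+1}-y_n\rangle\le\lambda f(y_n,y_{n+1})+\lambda L_1d_n^2+\lambda L_2d_{n+1}^2.\tag{4.4}$$
Inequality (4.3) at index $n+1$ with $u=y_n$, together with (A1), gives
$$\langle Jx_{n+1}-Jy_{n+1},y_n-y_{n+1}\rangle\le-\lambda f(y_n,y_{n+1}).$$
Adding these two inequalities and using (2.2), we find
$$c\,d_{n+1}^2-\varepsilon_nd_{n+1}\le\lambda L_1d_n^2+\lambda L_2d_{n+1}^2 .$$
Now use $c-\lambda L_2=\lambda L_1+\gamma$ and $\varepsilon_nd_{n+1}\le\frac\gamma2d_{n+1}^2+\frac1{2\gamma}\varepsilon_n^2$.

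iii. Since $x_{n+2}\in H_{n+1}$,
$$\langle Jx_{n+1}-Jy_{n+1},x_{n+2}-y_{n+1}\rangle\le-\lambda f(y_n,y_{n+1}).$$
By (2.2), the left side is at least $c\,b_{n+1}^2-r_{n+1}\|x_{n+2}-x_{n+1}\|$. By (4.4), the right side is at most $r_nd_{n+1}+\lambda L_1d_n^2+\lambda L_2d_{n+1}^2$. □

The next lemma shows that no semicontinuity in the first argument has to be assumed.

**Lemma 4.3.** *Assume (A1)-(A3). If $y_n,p,u\in C$ and $y_n\to p$ strongly, then*
$$\limsup_{n\to\infty}f(y_n,u)\le f(p,u)+L_2\|u-p\|^2 .$$

*Proof.* By Lemma 2.3 and (A1), there is $r>0$ such that $f(p,z)\le1$ whenever $\|z-p\|\le r$. Let $y\in C\setminus\{p\}$, and put $t=\|y-p\|$ and $z=p+r(p-y)/t$. Then $(r+t)p=ry+tz$. Convexity, (A1) and (A2) give
$$(r+t)f(y,p)\le tf(y,z)\le t\big[f(y,p)+1+L_1t^2+L_2r^2\big].$$
Thus $f(y,p)\le t(1+L_1t^2+L_2r^2)/r$, and so $\limsup_n f(y_n,p)\le0$. The claim follows from (A2) applied to $(y_n,p,u)$. □

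**Theorem 4.4.** *Let $E$ be 2-uniformly convex and uniformly smooth, and let Condition A hold. For Algorithm 3.1, exactly one of the following occurs.*

(a) *The algorithm stops, or $\|x_n\|\to\infty$. In this case $M(f,C)=\emptyset$.*

(b) *The sequences $\{x_n\}$ and $\{y_n\}$ converge strongly to a point $p\in EP(f,C)$, and $\phi(p,x_0)\le\phi(u,x_0)$ for all $u\in M(f,C)$.*

*In particular, (b) holds whenever $M(f,C)\neq\emptyset$. Moreover:*

i. *If $f$ is pseudomonotone on $C$, then (b) holds if and only if $EP(f,C)\ne\emptyset$. In that case $EP(f,C)$ is closed and convex, and*
$$p=\Pi_{EP(f,C)}x_0=\lim_{n\to\infty}\Pi_{EP(f,C)}x_n .$$

ii. *If $E$ is a Hilbert space and (b) holds, then*
$$\sum_{n=1}^\infty(b_n^2+d_n^2)\le33\gamma^{-2}\big(d_0^2+\|p-x_0\|^2\big).$$

*Proof.* By Lemma 4.2 i, we may apply Lemma 4.1 with $M=M(f,C)$. If $M(f,C)\ne\emptyset$, the algorithm does not stop, and $\{x_n\}$ is bounded by Lemma 2.1. This proves the assertion in (a).

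Suppose that (a) does not occur. By Lemma 4.1, $x_n\to p$ for some $p\in E$, and $\phi(p,x_0)\le\phi(u,x_0)$ for all $u\in M(f,C)$.

We first show that $y_n\to p$. Since $J$ is continuous, $\varepsilon_n\to0$. Lemma 4.2 ii gives $d_{n+1}^2\le qd_n^2+o(1)$ with a constant $q<1$, so $d_n\to0$. Next,
$$\|y_{n+1}\|\le\|x_{n+1}\|+b_{n+1},\qquad\|y_n\|\le\|y_{n+1}\|+d_{n+1}.$$
Hence $r_n$ and $r_{n+1}$ are both at most $K+b_{n+1}$ for some constant $K$. Lemma 4.2 iii now gives $c\,b_{n+1}^2\le o(1)(1+b_{n+1})$, which forces $b_n\to0$. Therefore $y_n\to p$, $p\in C$ and $r_n\to0$.

We next show that $p\in EP(f,C)$. Letting $n\to\infty$ in (4.2) and using Lemma 4.3, we obtain
$$0\le f(p,u)+2L_2\|u-p\|^2,\quad\forall u\in C.$$
Take $u=p+t(v-p)$ with $v\in C$ and $0<t\le1$. By (A1) and convexity,
$$0\le tf(p,v)+2L_2t^2\|v-p\|^2 .$$
Dividing by $t$ and letting $t\downarrow0$ gives $f(p,v)\ge0$. This proves (b).

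i. If the algorithm is started at a point $x_0\in M(f,C)$, then (b) gives $\phi(p,x_0)=0$, so $x_0=p\in EP(f,C)$. Thus $M(f,C)\subset EP(f,C)$. Pseudomonotonicity gives the reverse inclusion, so the two sets coincide. The equivalence and the identity $p=\Pi_{EP(f,C)}x_0$ now follow from (a) and (b). Finally, (2.3) gives
$$\|\Pi_{EP(f,C)}x_n-p\|\le c^{-1}\|Jx_n-Jp\|\to0 .$$

ii. Here $r_n=b_n$ and $\varepsilon_n=\|x_{n+1}-x_n\|$, and the numbers $\gamma,\lambda L_1,\lambda L_2$ lie in $(0,1)$. Put $R=\|p-x_0\|$. Lemma 4.1 ii gives $\sum_{n\ge0}\varepsilon_n^2\le R^2$. Summing Lemma 4.2 ii, we get
$$\frac\gamma2\sum_{n\ge1}d_n^2\le d_0^2+\frac{R^2}{2\gamma},\qquad\text{so}\qquad\sum_{n\ge0}d_n^2\le3\gamma^{-2}(d_0^2+R^2).$$
Insert $b_n\le b_{n+1}+d_{n+1}+\varepsilon_n$ into Lemma 4.2 iii and apply Young's inequality. This yields
$$b_{n+1}^2\le2\varepsilon_{n+1}^2+\varepsilon_n^2+7d_{n+1}^2+2d_n^2 .$$
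Hence $\sum_{n\ge1}(b_n^2+d_n^2)\le3R^2+10\sum_{n\ge0}d_n^2$, and the estimate follows. □

If $A:C\to E^*$ is $L$-Lipschitz and $f(x,y)=\langle Ax,y-x\rangle$, then
$$f(x,z)-f(x,y)-f(y,z)=\langle Ax-Ay,z-y\rangle.$$
So (A1)-(A3) hold with $L_1=L_2=L/2$. We use such bifunctions to examine (A4) and (A5).

**Remark 4.5.** The bound in (A4) cannot be enlarged in general. Take $E=C=\mathbb R$, $Ay=Ly$, $x_0=0$ and $y_{-1}=1$. Since $0\in M(f,C)$, we have $x_n=0$ and $y_n=(-\lambda L)^{n+1}$. Thus $\{y_n\}$ diverges for every $\lambda\ge1/L=c/(L_1+L_2)$.

**Theorem 4.6.** *Let $\{I_n\}$ be a schedule, fixed in advance, in which only finitely many indices occur infinitely often. Let $\lambda,L>0$, and let $E=C=\mathbb R^2$ with the Euclidean norm. Then there are an $L$-Lipschitz operator $A$ and initial points such that $f(x,y)=\langle Ax,y-x\rangle$ has a Minty solution, but the sequence $\{x_n\}$ of Algorithm 3.1 does not converge.*

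*Proof.* We construct the orbit first and the operator afterwards. Let $\eta\in(0,1/8]$ be small. All constants in the $O$-notation below are absolute.

Choose $m\ge1$ such that each $k>m$ belongs to only finitely many $I_n$. For $n\ge1$, put
$$\mu(n)=\min\big(\{n\}\cup\{k\in I_n:k>m\}\big).$$
Then $\mu(n)\to\infty$. Choose integers $1=N_0<N_1<\cdots$ such that $\mu(n)\ge N_{j-1}$ for all $n\ge N_j$, $j\geq1$, and such that the lengths $\ell_j=N_{j+1}-N_j$ are nondecreasing with $\ell_0\ge1/\eta$. Define $u_1=\eta/\ell_0$ and
$$u_n=\max\{(1-\eta)u_{n-1},\ \eta/\ell_j\}\qquad(n\ge2,\ N_j\le n<N_{j+1}).$$
Then $(1-\eta)u_n\le u_{n+1}\le u_n\le\eta^2$. On the $j$th block, induction gives
$$\eta/\ell_j\le u_n\le\eta/\ell_j+(1-\eta)^{n-N_j}\eta^2 .$$
So the sum of the $u_n$ over each block lies in $[\eta,2\eta]$. Setting $t_1=2$ and $t_{n+1}=t_n+u_n$, we obtain
$$t_n\to\infty,\qquad t_{n+1}-t_{\mu(n)}\le4\eta\le\tfrac12.\tag{4.5}$$

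For $n\ge1$, put
$$s_n=1-\frac1{t_n},\qquad\delta_n=s_{n+1}-s_n=\frac{u_n}{t_nt_{n+1}}.$$
Then $(1-2\eta)\delta_n\le\delta_{n+1}\le\delta_n$. Let $\kappa=(\delta_m/2)^{1/2}<1/8$, and define
$$\psi_n=\kappa\sin(\log t_n),\qquad e_n=(\cos\psi_n,\sin\psi_n),\qquad x_n=s_ne_n,\qquad x_0=0.$$
Since $\log t_n\to\infty$ with increments tending to zero, and $s_n\to1$, the sequence $\{x_n\}$ does not converge.

*First, we show that $x_{n+1}\in Q_k$ for all $k\in I_n\cup\{n\}$.* This is clear for $k=0$. For $k\ge1$, it means that $s_{n+1}\cos(\psi_{n+1}-\psi_k)\ge s_k$. It therefore suffices to prove
$$\tfrac12(\psi_{n+1}-\psi_k)^2\le s_{n+1}-s_k.\tag{4.6}$$
If $k\le m$, the left side is at most $2\kappa^2=\delta_m\le\delta_k$, which gives (4.6). If $k>m$, then $k\ge\mu(n)$, so $D=t_{n+1}-t_k\le1/2$ by (4.5). Hence
$$\tfrac12(\psi_{n+1}-\psi_k)^2\le\frac{\kappa^2D^2}{2t_k^2}\le\frac D{t_kt_{n+1}}=s_{n+1}-s_k .$$

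*Next, we define the points $y_n$ and the values of the operator.* For $n\ge0$, put
$$\rho_{n+1}=\frac{s_{n+2}-\langle x_n,e_{n+2}\rangle}{\langle e_{n+1},e_{n+2}\rangle}\in(0,2],\qquad y_n=x_n+\rho_{n+1}e_{n+1}.$$
Let $y_{-1}=s_1e_1+Re_1^\perp$, where $e_1^\perp$ is a unit vector orthogonal to $e_1$ and $R$ will be large. Then
$$\langle y_n,e_{n+2}\rangle=s_{n+2},\quad\forall n\ge-1.\tag{4.7}$$
We seek a $\lambda L$-Lipschitz map $v$ taking the value $v_n:=\rho_{n+2}e_{n+2}$ at $y_n$ for each $n\ge-1$.

For $n\geq1$, the angle $\theta_n=|\psi_{n+1}-\psi_n|$ satisfies $\theta_n\le u_n/t_n\le\eta^2$ and $\theta_n^2\le2\eta^2\delta_n$. Consequently,
$$\rho_{n+1}=\delta_n+\delta_{n+1}+O(\eta^2\delta_n)=2\delta_n(1+O(\eta)),\quad n\ge1 .$$
It follows that $\|v_{n+1}-v_n\|=O(\eta\delta_{n+2})$ for $n\ge0$.

With $\theta_0=0$, the component of $y_n$ orthogonal to $e_{n+2}$ has length $O(\theta_n+\theta_{n+1})$ for $n\ge0$. By (4.7) and $s_{n+2}\ge1/2$, we get $\|y_n\|=s_{n+2}+O(\eta^2\delta_{n+2})$. For small $\eta$, this gives $\|y_{n+1}\|-\|y_n\|\ge\delta_{n+2}/2$. Summing over consecutive indices, we obtain
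$$\|v_l-v_n\|\le O(\eta)(\|y_l\|-\|y_n\|)\le O(\eta)\|y_l-y_n\|,\quad l>n\ge0.$$
Fix $\eta$ so small that the last constant is at most $\lambda L$.

Prescribe also $v=0$ outside a disc of radius $R'$ centered at the origin. Since $\|v_n\|\le2$ and $\{y_n\}_{n\ge0}$ is bounded, all the prescribed data are $\lambda L$-Lipschitz if first $R$ and then $R'$ are large enough. Extend $v$ by Lemma 2.4, and compose it with the metric projection onto the cone $\{(a,b):|b|\le a\}$. This preserves the prescribed values and the Lipschitz bound.

Put $A=-v/\lambda$ and $x^*=(2R',0)$. If $v(y)=(a,b)\ne0$, then $\|y\|\le R'$, and so
$$\langle v(y),x^*-y\rangle\ge2R'a-\sqrt2R'a\ge0 .$$
Thus $x^*\in M(f,C)$.

*Finally, we check that the algorithm generates this orbit.* Step 1 gives $x_n-\lambda Ay_{n-1}=x_n+\rho_{n+1}e_{n+1}=y_n$. By (4.7),
$$H_n=\{z:\langle Ay_{n-1},z-y_{n-1}\rangle\le0\}=\{z:\langle e_{n+1},z\rangle\ge s_{n+1}\}.$$
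The point of $H_n$ nearest to $x_0=0$ is $x_{n+1}$. It belongs to $\Omega_n$ by (4.6), so $x_{n+1}=\Pi_{\Omega_n}x_0$. □

**Remark 4.7.** A half-space that is used infinitely often must be kept forever. Hence Theorem 4.6 applies to every schedule with bounded storage, including the usual hybrid step $I_n=\emptyset$. It also applies to growing windows such as $I_n=\{\lceil n/2\rceil,\dots,n\}$.

Consider schedules in which a dropped index never returns, that is, $I_{n+1}\subset I_n\cup\{n+1\}$. For these, Theorems 4.4 and 4.6 give an exact criterion. The algorithm converges for all problems satisfying (A1)-(A4) and $M(f,C)\ne\emptyset$ if and only if infinitely many indices are never dropped. We do not claim a lower bound on storage for other algorithms.

## 5. Applications

For $A:C\to E^*$, the variational inequality problem is to find $x\in C$ such that
$$\langle Ax,y-x\rangle\ge0,\quad\forall y\in C.\tag{5.1}$$
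Its set of Minty solutions is $M_A=\{u\in C:\langle Ay,u-y\rangle\le0,\ \forall y\in C\}$. For $f(x,y)=\langle Ax,y-x\rangle$, Algorithm 3.1 takes the following form.

**Algorithm 5.1.** Choose $x_0\in E$ and $y_{-1}\in C$. For $n\ge0$, compute
$$y_n=\Pi_CJ^{-1}(Jx_n-\lambda Ay_{n-1}),$$
$$H_n=\{z\in E:\langle Jx_n-Jy_n,z-y_n\rangle+\lambda\langle Ay_{n-1},y_n-y_{n-1}\rangle\le0\},$$
and put $x_{n+1}=\Pi_{\Omega_n}x_0$, with $\Omega_n$ as in Algorithm 3.1.

**Corollary 5.2.** *Let $A$ be $L$-Lipschitz on $C$, let $M_A\ne\emptyset$ and $0<\lambda<c/L$, and assume (A5). Then the sequences of Algorithm 5.1 converge strongly to a solution of (5.1). If $E$ is a Hilbert space and $N_C$ denotes the normal cone to $C$, then*
$$\min_{1\le k\le n}\operatorname{dist}\big(0,Ay_k+N_C(y_k)\big)^2\le\frac{66\big(\|y_0-y_{-1}\|^2+\operatorname{dist}(x_0,M_A)^2\big)}{\lambda^2(1-\lambda L)^2\,n}.$$

*Proof.* Apply Theorem 4.4 with $L_1=L_2=L/2$. In a Hilbert space, $(x_k-y_k)/\lambda-Ay_{k-1}\in N_C(y_k)$. So the distance on the left is at most $b_k/\lambda+Ld_k\le(b_k+d_k)/\lambda$. The bound follows from Theorem 4.4 ii, because $\|p-x_0\|\le\operatorname{dist}(x_0,M_A)$. □

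If $A$ is merely continuous, Lemma 4.1 can be combined with a linesearch of the type used by Iusem and Svaiter [23].

**Algorithm 5.3.** Choose $x_0\in E$. For $n\ge0$, compute
$$v_n=\Pi_Cx_n,\qquad y_n=\Pi_CJ^{-1}(Jv_n-Av_n).$$
Let $i_n$ be the least integer $i\ge0$ for which $z_n=v_n+2^{-i}(y_n-v_n)$ satisfies
$$\langle Az_n,v_n-y_n\rangle\ge\tfrac12\langle Av_n,v_n-y_n\rangle .$$
Put
$$H_n=\{z\in E:\langle Jx_n-Jv_n,z-v_n\rangle\le0,\ \langle Az_n,z-z_n\rangle\le0\}$$
and $x_{n+1}=\Pi_{\Omega_n}x_0$, with $\Omega_n$ as in Algorithm 3.1.

**Theorem 5.4.** *Let $A:C\to E^*$ be norm-to-norm continuous, let $M_A\ne\emptyset$, and assume (A5). Then Algorithm 5.3 is well defined, and $\{x_n\}$ converges strongly to a solution of (5.1).*

*Proof.* Lemma 2.2 and (2.2) give
$$\langle Av_n,v_n-y_n\rangle\ge c\|v_n-y_n\|^2.\tag{5.2}$$
If $y_n=v_n$, then $i_n=0$. Otherwise the linesearch terminates by (5.2) and continuity. Since $M_A\subset H_n$, Lemma 4.1 shows that $x_n\to p$ for some $p\in E$.

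By (2.3), $v_n\to v=\Pi_Cp$. The first inequality defining $H_n$, evaluated at $x_{n+1}$, gives $\langle Jp-Jv,p-v\rangle\le0$ in the limit. Hence $p=v\in C$. Again by (2.3), $y_n\to y=\Pi_CJ^{-1}(Jp-Ap)$.

Suppose that $y\ne p$. Then $g:=\langle Ap,p-y\rangle>0$ by (5.2). Choose $i$ such that
$$\langle A(p+2^{-i}(y-p)),p-y\rangle>g/2 .$$
By continuity, $i_n\le i$ for all large $n$. Along a subsequence, $i_n$ equals a constant $j$, so $z_n\to z=p+2^{-j}(y-p)$ and $\langle Az,p-y\rangle\ge g/2$. The second inequality defining $H_n$, evaluated at $x_{n+1}$, gives in the limit
$$0\ge\langle Az,p-z\rangle=2^{-j}\langle Az,p-y\rangle>0,$$
a contradiction. Thus $y=p$, and $p$ solves (5.1) by Lemma 2.2. □

With the schedule of Example 3.2, the last projection in Algorithm 5.3 involves at most four half-spaces, and the storage again grows arbitrarily slowly.

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Student 63 (1994), 123-145.

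[2] L.D. Popov, A modification of the Arrow-Hurwicz method for search of saddle points, Math. Notes 28 (1980), 845-848.

[3] Yu.V. Malitsky, V.V. Semenov, An extragradient algorithm for monotone variational inequalities, Cybernet. Systems Anal. 50 (2014), 271-277.

[4] D.V. Hieu, Modified subgradient extragradient algorithm for pseudomonotone equilibrium problems, Bull. Korean Math. Soc. 55 (2018), 1503-1521.

[5] F.U. Ogbuisi, Popov subgradient extragradient algorithm for pseudomonotone equilibrium problems in Banach spaces, J. Nonlinear Funct. Anal. 2019 (2019), Article ID 44.

[6] O.K. Oyewole, L.O. Jolaoso, K.O. Aremu, Strong convergence of a Bregman projection method for the solution of pseudomonotone equilibrium problems in Banach spaces, Kyungpook Math. J. 64 (2024), 69-94.

[7] Y. Haugazeau, Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes, Thèse, Université de Paris, 1968.

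[8] M.V. Solodov, B.F. Svaiter, Forcing strong convergence of proximal point iterations in a Hilbert space, Math. Program. 87 (2000), 189-202.

[9] S. Kamimura, W. Takahashi, Strong convergence of a proximal-type algorithm in a Banach space, SIAM J. Optim. 13 (2002), 938-945.

[10] Yu.V. Malitsky, V.V. Semenov, A hybrid method without extrapolation step for solving variational inequality problems, J. Global Optim. 61 (2015), 193-202.

[11] D.V. Hieu, An extension of hybrid method without extrapolation step to equilibrium problems, J. Ind. Manag. Optim. 13 (2017), 1723-1741.

[12] M. Ye, Y. He, A double projection method for solving variational inequalities without monotonicity, Comput. Optim. Appl. 60 (2015), 141-150.

[13] J.J. Strodiot, P.T. Vuong, T.T.V. Nguyen, A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces, J. Global Optim. 64 (2016), 159-178.

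[14] B.V. Dinh, D.S. Kim, Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space, J. Comput. Appl. Math. 302 (2016), 106-117.

[15] M. Ye, An infeasible projection type algorithm for nonmonotone variational inequalities, Numer. Algorithms 89 (2022), 1723-1742.

[16] W. Takahashi, Y. Takeuchi, R. Kubota, Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces, J. Math. Anal. Appl. 341 (2008), 276-286.

[17] H. Liu, J. Yang, Weak convergence of iterative methods for solving quasimonotone variational inequalities, Comput. Optim. Appl. 77 (2020), 491-508.

[18] Y. Shehu, The sharp step-size constant for one-call reflection splittings on monotone inclusions, arXiv:2609.18373, 2026.

[19] Y.I. Alber, Metric and generalized projection operators in Banach spaces: properties and applications, in: Theory and Applications of Nonlinear Operators of Accretive and Monotone Type, Dekker, New York, 1996, pp. 15-50.

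[20] K. Nakajo, Strong convergence for gradient projection method and relatively nonexpansive mappings in Banach spaces, Appl. Math. Comput. 271 (2015), 251-258.

[21] M.D. Kirszbraun, Über die zusammenziehende und Lipschitzsche Transformationen, Fund. Math. 22 (1934), 77-108.

[22] F.E. Browder, Convergence theorems for sequences of nonlinear operators in Banach spaces, Math. Z. 100 (1967), 201-225.

[23] A.N. Iusem, B.F. Svaiter, A variant of Korpelevich's method for variational inequalities with a new search strategy, Optimization 42 (1997), 309-321.
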